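# Wasserstein local asymptotic normality of generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric models on $\mathbb R^m$ that are locally Lipschitz in the $L^2$-Wasserstein distance. No density is assumed, and ReLU generators of any depth with Gaussian input are included. We prove that, at almost every parameter, such a model is locally asymptotically normal in a Wasserstein sense: the sample and a Gaussian shift experiment simulate each other through random $1$-Lipschitz maps, with vanishing error in a truncated transport distance. The limit is classified by a matrix-valued measure whose total mass is the Wasserstein information matrix (WIM). For scalar estimands we prove two sharp bounds. One is a Hájek–Le Cam theorem for estimators with a prescribed asymptotic gradient bound. The other gives the shortest equal-tailed confidence limits, among all estimators, when the observations are adversarially displaced by order $n^{-1/2}$. If the model is identifiable, its WIM is invertible almost everywhere, and the estimand is locally Lipschitz, one estimator attains the first bound at almost every parameter. For ReLU generators satisfying these conditions, the Wasserstein–Cramér–Rao bound is attained by a root-$n$ asymptotically normal estimator.

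## 1. Introduction

The Fisher information matrix owes its place in statistics to local asymptotic normality (LAN). In a regular model, $n$ observations drawn at the parameter $\theta+h/\sqrt n$ behave like one Gaussian observation with mean $h$ [11]. This upgrades the Cramér–Rao inequality, which concerns the variance of unbiased estimators, to the Hájek–Le Cam theorem [7], which covers all estimators and a wide class of losses.

Implicit generative models fall outside this theory. The output law of a ReLU network may sit on polyhedra of several dimensions that move with the weights, so nearby laws can be mutually singular. Li and Zhao [12] proposed to treat such models with the Wasserstein information matrix $G_W$. They measured an estimator by its Wasserstein variance $\mathrm{Var}^W[T]=\mathbb E|\nabla T|^2$, proved a Wasserstein–Cramér–Rao bound, and computed $G_W$ for two one-dimensional ReLU families. They named the statistical meaning of the WIM in generative models as their most important open direction. *Does a model without a likelihood have a Gaussian limit experiment? Which risks does the WIM govern, and can they be achieved?*

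We answer these questions for models that are locally Lipschitz in $W_2$, at almost every parameter. Our main result, Theorem 6, is a LAN theorem in which Markov kernels are replaced by random $1$-Lipschitz maps, and total variation by a transport distance. The limit is a Gaussian shift whose signal is spread over noise levels $s\ge0$ according to a matrix-valued measure $M$, and
$$G_W=\int M(ds),\qquad G_F=\int \frac{M(ds)}{s}.$$
The WIM is thus the total signal, and the Fisher matrix $G_F$ is the signal-to-noise ratio. Infinite Fisher information only means that there is too much signal at or near noise level zero. The measure $M$ is a complete invariant of the limit (Corollary 12).

The same tools give exact asymptotic risks for scalar estimands. Theorem 9 treats estimators under a gradient constraint, without unbiasedness. Theorem 11 treats arbitrary estimators applied to perturbed data. For identifiable models with invertible WIM, Theorem 13 builds an optimal estimator from smooth sample moments.

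Wasserstein efficiency has been studied for structured families in [1, 14]. García Trillos, Jaffe and Sen [6] proved the Wasserstein–Cramér–Rao bound under a differentiability condition close to Definition 1, and proved efficiency of projection estimators under further assumptions. They also gave a bound over local alternatives, of which Theorem 9(b) is a variant. The closest work is by Jaffe, Yang, García Trillos and Sen [9]. They found the optimal trade-off between variance and Wasserstein variance for unbiased and certain biased estimators, and attained it by Z-estimation under regularity assumptions. Our curve $\sigma(K)$ is their Pareto front. Their lower bounds concern second moments. We identify the limit experiment, bound the whole error distribution, and need no regularity of the score functions.

Several ideas are borrowed. Velocities of Wasserstein-valued maps come from [2, 10], and the splitting of vector fields relative to a singular measure from [3]. Müller [13] showed, in another setting, that a robustness requirement can make a weak limit act as a limit experiment. Theorem 11 uses Huber's criterion [8] and a two-point argument in the style of Donoho [5]. Exact risks under Wasserstein perturbations were found in [4] for location and linear regression models.

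Section 2 defines $G_W$ and $M$ and describes them for ReLU networks. Section 3 proves the LAN theorem, and Section 4 treats estimation. Three proofs are deferred to the appendices.

| Family ($Z$ standard normal) | $G_W$ | $M$ | $\int s^{-1}M(ds)$ |
|---|---|---|---|
| Gaussian: $\theta_1+\theta_2Z$ | $\mathrm{diag}(1,1)$ | $\mathrm{diag}(\delta_{\theta_2^2},\delta_{\theta_2^2/2})$ | $\theta_2^{-2}\mathrm{diag}(1,2)$ |
| Uniform on $[\theta,\theta+1]$ | $1$ | $\sum_{j\text{ odd}}\frac{8}{\pi^2j^2}\delta_{1/(\pi^2j^2)}$ | $\infty$ |
| ReLU: $\max(Z,\theta)$ | $\mathbb P(Z\le\theta)$ | $\mathbb P(Z\le\theta)\,\delta_0$ | $\infty$ |
| Moving line: $(Z+\theta,\theta)$ | $2$ | $\delta_0+\delta_1$ | $\infty$ |

*Table 1. Four information spectra. Classical LAN fails in the last three rows.*

## 2. Wasserstein information matrix and its spectrum

This section defines the WIM without densities and decomposes it by noise level.

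### 2.1. Information matrix

Let $\Theta\subset\mathbb R^d$ be open, and let $P_\theta$, $\theta\in\Theta$, be probability measures on $\mathbb R^m$ with finite second moments. We call this a *Lipschitz model* if $\theta\mapsto P_\theta$ is locally Lipschitz for $W_2$. All models below are of this kind.

Fix $\theta$ and put $\mu=P_\theta$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $L_0^2$ is the subspace of centered functions. Let $\mathcal T$ be the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(\mu;\mathbb R^m)$.

**Definition 1 (WIM).** The parameter $\theta$ is *regular* if there are $v_1,\dots,v_d\in\mathcal T$ such that, with $v_h=\sum_ih_iv_i$,
$$W_2\big(P_{\theta+h},(\mathrm{id}+v_h)_\#\mu\big)=o(|h|).\tag{1}$$
We then set $G_W(\theta)_{ij}=\langle v_i,v_j\rangle$.

Condition (1) gives $\partial_{\theta_i}\mathbb E_\theta\phi=\langle v_i,\nabla\phi\rangle$ for $\phi\in C_c^1$, and this determines $v_i$. In smooth models, $v_i$ is the gradient of the Wasserstein score of [12].

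**Proposition 2 (Existence).** *Almost every $\theta$ is regular. At a regular $\theta$,*
$$W_2^2(P_{\theta+h},P_\theta)=h^{\mathsf T}G_Wh+o(|h|^2).$$

Appendix A derives this from the known case of curves.

Write $P_{n,h}=P_{\theta+h/\sqrt n}^{\otimes n}$. We give $\mathbb R^{mn}$ its usual Euclidean norm, with no normalization by $n$. For a vector field $u$ and a centered function $\psi$, put
$$u^{(n)}(x)=n^{-1/2}\big(u(x_1),\dots,u(x_n)\big),\qquad \mathbb G_n\psi(x)=n^{-1/2}\sum_i\psi(x_i).$$
If $X\sim\mu^{\otimes n}$, then $|u^{(n)}(X)|^2\to\|u\|^2$ in $L^1$. Taking products of couplings in (1) gives, for every $R$,
$$\sup_{|h|\le R}W_2\Big(P_{n,h},\ \mathrm{Law}\big(X+v_h^{(n)}(X)\big)\Big)\to0.\tag{2}$$

### 2.2. Information spectrum

For $w\in\mathcal T$ and $q\in L_0^2$, write $\mathcal Dw=q$ if
$$\langle w,\nabla\phi\rangle=\langle q,\phi\rangle\quad\text{for all }\phi\in C_c^\infty.$$
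Thus $\mathcal D$ sends a velocity to its Fisher score, when it has one. The operator $\mathcal D$ is closed and injective. Let $\mathcal T_1$ be the closure of its domain, and let $\mathcal T_0=\mathcal T\ominus\mathcal T_1$.

As a densely defined operator on $\mathcal T_1$, it has a polar decomposition $\mathcal D=U(\mathcal D^*\mathcal D)^{1/2}$ with $U$ isometric. Define a nonnegative self-adjoint operator on $\mathcal T$ by
$$C=0\ \text{ on }\mathcal T_0,\qquad C=(\mathcal D^*\mathcal D)^{-1}\ \text{ on }\mathcal T_1,$$
and let $\Pi(I)$, $I\subset[0,\infty)$, be its spectral projections.

**Definition 3 (Information spectrum).** At a regular parameter, $M(I)_{ij}=\langle v_i,\Pi(I)v_j\rangle$.

The total mass of $M$ is $G_W$. The Fisher information in direction $h$, defined as $\|\mathcal Dv_h\|^2$ and as $\infty$ off the domain of $\mathcal D$, equals $\int s^{-1}h^{\mathsf T}M(ds)h$.

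Let $\Gamma$ be the closure in $L_0^2\times\mathcal T$ of the *smooth pairs* $(\phi-\mathbb E_\mu\phi,\nabla\phi)$, $\phi\in C_c^\infty$. By definition, $\Gamma^\perp=\{(-\mathcal Dw,w)\}$. Hence $(\psi,u)\in\Gamma$ exactly when $\mathcal D^*\psi$ is defined and equals the $\mathcal T_1$-component of $u$. The polar decomposition then gives
$$\min\{\|\psi\|:(\psi,u)\in\Gamma\}=\|C^{1/2}u\|.\tag{3}$$
The minimum is attained at $\psi_u=UC^{1/2}u$, and both sides are infinite off the domain of $C^{1/2}$. In particular, $\mathcal T_0=\{u:(0,u)\in\Gamma\}$.

### 2.3. Spectrum in generative models

**Proposition 4 (ReLU generators).** *Let $f_\theta:\mathbb R^k\to\mathbb R^m$ be a feed-forward ReLU network of any depth and widths, with weights and biases locally Lipschitz in $\theta$. Let $P_\theta$ be the law of $X=f_\theta(Z)$, where $Z\sim\mathcal N(0,I_k)$. This is a Lipschitz model. Put $\bar v_i(x)=\mathbb E[\partial_{\theta_i}f_\theta(Z)\mid X=x]$, and let $L$ be the Lipschitz constant of $f_\theta$. For almost every $\theta$:*

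1. *$v_i$ is the orthogonal projection of $\bar v_i$ on $\mathcal T$.*
2. *$C$ is compact and $\|C\|\le L^2$. Hence $M$ is atomic and carried by $[0,L^2]$.*
3. *If $P^\perp(z)$ is the orthogonal projector onto the complement of the range of $D_zf_\theta(z)$, then*
$$M(\{0\})_{ij}=\mathbb E\big[\bar v_i(X)^{\mathsf T}P^\perp(Z)\,\bar v_j(X)\big].$$

So the noiseless part of the WIM comes from motion normal to the polyhedra that carry the data. The proof is in Appendix A.

## 3. Wasserstein local asymptotic normality

In this section we introduce a Wasserstein version of Le Cam's distance and prove the main theorem.

### 3.1. Comparison of experiments

Let $\overline W(P,Q)=\inf\mathbb E\min(|X-Y|,1)$, the infimum being over couplings of $P$ and $Q$. By Kantorovich duality, this is the supremum of $\int F\,d(P-Q)$ over $1$-Lipschitz functions $F$ with values in $[0,1]$.

A *random contraction* is a measurable map $\Psi(x,\omega)$ that is $1$-Lipschitz in $x$. The variable $\omega$ is independent of the data, and its law does not depend on $h$.

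**Definition 5 (Wasserstein deficiency).** For families $\mathcal E=(P_h)$ and $\mathcal F=(Q_h)$ of laws on Euclidean spaces, let
$$\mathrm{def}_R(\mathcal E,\mathcal F)=\inf_\Psi\sup_{|h|\le R}\overline W(\Psi P_h,Q_h),$$
where $\Psi$ ranges over random contractions. Let $\Delta_R(\mathcal E,\mathcal F)$ be the larger of the two deficiencies.

Random contractions do not increase $\overline W$, so $\Delta_R$ satisfies the triangle inequality. The deficiency controls every decision problem with perturbed data. If $\mathrm{def}_R(\mathcal E,\mathcal F)<t^2\le1$, there is a $\Psi$ such that, for every rule $S$, loss $0\le\ell\le1$, radius $r>0$ and $|h|\le R$,
$$\mathbb E_{P_h}\sup_{|\eta|<r}\ell\big(h,S(\Psi(X+\eta,\omega))\big)\le\mathbb E_{Q_h}\sup_{|\eta|<r+t}\ell\big(h,S(Y+\eta)\big)+t.\tag{4}$$
Indeed, $\Psi(X,\omega)$ and $Y$ can be coupled within distance $t$ with probability at least $1-t$.

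### 3.2. The Gaussian limit

The limit may involve infinitely many noise levels, so we describe it by discretization. Fix $0<\varepsilon<1$. For integers $|l|\le\varepsilon^{-2}$, put $s_l=(1+\varepsilon)^l$ and $I_l=(s_l/(1+\varepsilon),s_l]$. Add an index $*$ with $s_*=0$ and $I_*=\{0\}$. Let $\mathcal G_\varepsilon$ be the experiment of observing
$$Y_l=M(I_l)^{1/2}h+\sqrt{s_l}\,Z_l\qquad\text{for all }l,$$
where the $Z_l$ are independent standard Gaussian vectors on the ranges of the matrices $M(I_l)$.

**Theorem 6 (Wasserstein LAN).** *Let $\theta$ be a regular parameter of a Lipschitz model, and let $\mathcal E_n=(P_{n,h})_h$. For every $R$,*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \Delta_R(\mathcal E_n,\mathcal G_\varepsilon)=0.$$

In particular, the Gaussian observation regenerates the entire sample, in law, up to a root-mean-square error $o_P(n^{-1/2})$ per observation. The proof uses two lemmas. Let $\mathcal B=\{w\in\operatorname{dom}\mathcal D:\mathcal Dw\text{ is bounded}\}$.

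**Lemma 7 (Bounded scores).** *$\mathcal B$ is dense in $\operatorname{dom}\mathcal D$ for the graph norm.*

*Proof.* For bounded $g\in L_0^2$, let $(\psi,u)$ be the orthogonal projection of $(g,0)$ on $\Gamma$. Then $(\psi-g,u)\in\Gamma^\perp$, so $\mathcal Du=g-\psi$. For every $w\in\operatorname{dom}\mathcal D$,
$$\langle w,u\rangle+\langle\mathcal Dw,\mathcal Du\rangle=\langle\mathcal Dw,g\rangle.$$
If this vanishes for all such $g$, then $w=0$. These fields $u$ are therefore dense in the graph norm.

It remains to show that $\psi$ is bounded. Take smooth pairs $(f_j,\nabla f_j)\to(\psi,u)$. Let $\zeta$ be smooth, bounded, $1$-Lipschitz, and equal to the identity on the range of $g$. Replacing $f_j$ by $\zeta(f_j)-\mathbb E_\mu\zeta(f_j)$ gives a smooth pair that is no farther from $(g,0)$. The new pairs form a minimizing sequence, so they also converge to $(\psi,u)$. Their first components are uniformly bounded. ∎

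**Lemma 8 (Tilting is transport).** *Let $w\in\mathcal B$ and $q=\mathcal Dw$. For large $n$, there are couplings of $X\sim\mu^{\otimes n}$ and $X'\sim((1+n^{-1/2}q)\mu)^{\otimes n}$ such that, for all $u\in L^2(\mu;\mathbb R^m)$ and $\psi\in L_0^2$, the quantities*
$$X'-X-w^{(n)}(X),\qquad u^{(n)}(X')-u^{(n)}(X),\qquad \mathbb G_n\psi(X')-\mathbb G_n\psi(X)-\langle\psi,q\rangle$$
*tend to zero in $L^2$.*

*Proof.* For $t\ge0$ with $t\|q\|_\infty\le1/2$, the measures $\mu_t=(1+tq)\mu$ solve the continuity equation with the square-integrable velocity $w/(1+tq)$. The superposition principle [2, Theorem 8.2.1] gives a process with absolutely continuous paths such that $\xi_t\sim\mu_t$ and
$$\xi_t-\xi_0=\int_0^t\frac{w}{1+sq}(\xi_s)\,ds.$$
For bounded continuous $g$, we have $g(\xi_t)\to g(\xi_0)$ in $L^2$ as $t\to0$. Since $\mu_t\le2\mu$, this extends by density to all $g\in L^2(\mu)$. Consequently $(\xi_t-\xi_0)/t\to w(\xi_0)$ in $L^2$.

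Take $n$ independent copies of $(\xi_0,\xi_t)$ with $t=n^{-1/2}$. The first two claims follow. The third quantity has mean zero and variance at most $\mathbb E|\psi(\xi_t)-\psi(\xi_0)|^2$. ∎

*Proof of Theorem 6.* Put
$$V_l=\{\Pi(I_l)v_h:h\in\mathbb R^d\},\qquad V_+=\bigoplus_{l\ne*}V_l,\qquad V=V_*\oplus V_+.$$
The projection of $v_h$ on $V$ is $a_h=\sum_l\Pi(I_l)v_h$. Let $\Sigma$ be multiplication by $s_l$ on $V_l$. Up to an isometry, $\mathcal G_\varepsilon$ is the family $\mathcal N(a_h,\Sigma)$ on $V$. By the spectral theorem,
$$\|C^{1/2}a\|^2\le\langle a,\Sigma a\rangle\quad(a\in V),\qquad\|\mathcal Db\|^2\le(1+\varepsilon)\langle b,\Sigma^{-1}b\rangle\quad(b\in V_+).\tag{5}$$

*Step 1: from the sample to the Gaussian.* Let $(e_j)$ be an orthonormal basis of $V$, and let $\rho>0$. Choose smooth pairs $(f_j,\nabla f_j)$ whose squared distances to $(\psi_{e_j},e_j)$ have sum at most $\rho^2$. Set $S_n=\sum_j(\mathbb G_nf_j)\,e_j$.

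The functions $f_j$ and their gradients are bounded and Lipschitz. We can therefore apply the central limit theorem and the law of large numbers under $P_{n,h}$, uniformly in $|h|\le R$. The statistic $S_n$ converges in law to the Gaussian with mean $(\langle\nabla f_j,v_h\rangle)_j$ and covariance $(\langle f_j,f_k\rangle)_{jk}$. Also, the set
$$A_n=\{x:\ |S_n(x)|\le n^{1/4},\ \|DS_n(x)\|_{\rm op}\le1+2\rho\}$$
has probability tending to one.

For large $n$, the restriction of $S_n$ to $A_n$ is $(1+3\rho)$-Lipschitz. For points at distance at least $2n^{1/4}$, this follows from the bound on $|S_n|$. For closer points, integrate along the segment and use
$$\|DS_n(x)-DS_n(x')\|_{\rm op}=O(n^{-1/2}|x-x'|).$$
Extend this restriction to $\mathbb R^{mn}$ by Kirszbraun's theorem and divide by $1+3\rho$. The result is a contraction. As $\rho\to0$, its limit law tends to $\mathcal N(a_h,\Sigma')$ uniformly in $|h|\le R$, where $\Sigma'\preceq\Sigma$ by (3) and (5). Adding independent $\mathcal N(0,\Sigma-\Sigma')$ noise shows that $\mathrm{def}_R(\mathcal E_n,\mathcal G_\varepsilon)\to0$.

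*Step 2: from the Gaussian to a sample.* By Lemma 7 and (5), there is a linear map $\iota:V\to\mathcal T$ with $\iota(V_+)\subset\mathcal B$ and
$$\|\iota a-a\|\le\tfrac\varepsilon2\|a\|\quad(a\in V),\qquad\langle b,Jb\rangle:=\|\mathcal D\iota b\|^2\le(1+\varepsilon)^2\langle b,\Sigma^{-1}b\rangle\quad(b\in V_+).$$
The symmetric operator $J$ on $V_+$ is positive definite, and $J^{-1}\succeq(1+\varepsilon)^{-2}\Sigma$ there. Divide the Gaussian observation by $1+\varepsilon$ and add suitable independent Gaussian noise. This produces
$$Y=a+\xi,\qquad a=\frac{a_h}{1+\varepsilon},\qquad\xi\sim\mathcal N(0,J^{-1})\text{ on }V_+.$$

Define a bounded centered function $\tau:\mathbb R^m\to V_+$ by $\langle J\tau(x),b\rangle=(\mathcal D\iota b)(x)$ for $b\in V_+$. It has covariance $J^{-1}$, and $\int\tau\,\mathcal D\iota b\,d\mu=b$. Draw an auxiliary sample $X\sim\mu^{\otimes n}$, put $\tau_n=\mathbb G_n\tau(X)$, and output
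$$\widetilde X=X+\big(\iota(Y-\tau_n)\big)^{(n)}(X).$$
This is affine in $Y$. The norm of its linear part depends only on $X$, and converges in probability to $\|\iota\|\le1+\varepsilon/2$. When that norm exceeds $1+\varepsilon$, output $X$ instead. The whole procedure is then a random contraction, and the modification has vanishing probability.

*Step 3: the law of the output.* Let $F:\mathbb R^{mn}\to[0,1]$ be $1$-Lipschitz, and put $F_n(y)=F(X+(\iota y)^{(n)}(X))$ for $y\in V$. We claim that
$$\mathbb EF(\widetilde X)=\mathbb EF_n(a)+o(1),\tag{6}$$
uniformly in $F$ and $|h|\le R$. This is immediate if $V_+=\{0\}$. Otherwise let $p$ be the density of $\xi$, which is bounded and Lipschitz. Substituting $b=\xi-\tau_n$ gives
$$\mathbb EF(\widetilde X)=\int_{V_+}\mathbb E\big[F_n(a+b)\,p(\tau_n+b)\big]\,db.\tag{7}$$

Fix $b$, and apply Lemma 8 with $w=\iota b$ and $q=\mathcal Dw$. Up to errors vanishing in $L^2$,
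$$X'+(\iota a)^{(n)}(X')=X+(\iota(a+b))^{(n)}(X),\qquad\mathbb G_n\tau(X')=\tau_n+b.$$
Changing measure from the law of $X'$ to that of $X$, we find that the integrand in (7) equals
$$\mathbb E[F_n(a)\,p(\tau_n)\Lambda_n]+o(1),\qquad\Lambda_n=\prod_i\big(1+n^{-1/2}q(X_i)\big).$$
Here $\mathbb E\Lambda_n^2\le e^{\|q\|^2}$, and a Taylor expansion gives
$$\log\Lambda_n=\langle J\tau_n,b\rangle-\tfrac12\langle b,Jb\rangle+o_P(1).$$
Hence $p(\tau_n)\Lambda_n-p(\tau_n-b)\to0$ in $L^1$. For each $b$ we conclude that
$$\sup_{F,\ |h|\le R}\Big|\mathbb E\big[F_n(a+b)p(\tau_n+b)\big]-\mathbb E\big[F_n(a)p(\tau_n-b)\big]\Big|\to0.$$

This supremum is at most $\mathbb Ep(\tau_n+b)+\mathbb Ep(\tau_n-b)$. As functions of $b$, these two terms are uniformly bounded probability densities with uniformly bounded second moments. So the integral of the supremum also tends to zero. Since $\int p(\tau_n-b)\,db=1$, this proves (6).

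By (6), duality and (2),
$$\limsup_n\mathrm{def}_R(\mathcal G_\varepsilon,\mathcal E_n)\le\sup_{|h|\le R}\|\iota a-v_h\|\le\sup_{|h|\le R}\big(2\varepsilon\|v_h\|+\|v_h-a_h\|\big).$$
Finally, $\|v_h-a_h\|^2=h^{\mathsf T}M\big([0,\infty)\setminus\bigcup_lI_l\big)h$, and this matrix tends to zero with $\varepsilon$. ∎

## 4. Wasserstein minimax estimation

We now compute exact asymptotic risks for a scalar estimand $\chi:\Theta\to\mathbb R$. Let $\theta$ be regular, let $\chi$ be differentiable at $\theta$, and put $c=\nabla\chi(\theta)$. In this section $Z$ is a standard normal variable and $\Phi$ is its distribution function.

### 4.1. Estimation under a gradient constraint

The *influence pairs* are the elements of
$$\Gamma_c=\{(\psi,u)\in\Gamma:\langle u,v_i\rangle=c_i\text{ for all }i\}.$$
Smooth pairs are dense in $\Gamma_c$, since it has finite codimension in $\Gamma$. With $\inf\emptyset=\infty$, define
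$$\sigma(K)=\inf\{\|\psi\|:(\psi,u)\in\Gamma_c,\ \|u\|\le K\},\qquad\kappa(z,r)=\inf_{\Gamma_c}\big(z\|\psi\|+r\|u\|\big),$$
$$K_0=\inf_{\Gamma_c}\|u\|=\sup\{c\cdot h:h^{\mathsf T}G_Wh\le1\}.$$
For invertible $G_W$, the number $K_0^2=c^{\mathsf T}G_W^{-1}c$ is the Wasserstein–Cramér–Rao bound.

The function $\sigma$ is convex and nonincreasing. By weak compactness, it is lower semicontinuous and the infimum defining it is attained when finite. Convex duality and (3) give, for $\lambda>0$,
$$\sigma(K)=\sup_{r>0}\big(\kappa(1,r)-rK\big),\qquad\inf_{K\ge0}\big(K^2+\lambda\sigma(K)^2\big)=c^{\mathsf T}\Big(\int\frac{M(ds)}{1+\lambda s}\Big)^{-1}c.\tag{8}$$
A singular inverse is interpreted as in $K_0^2$. Up to normalization, the integral is the Hellinger–Kantorovich information of [9].

**Theorem 9 (Wasserstein–Hájek–Le Cam bound).** *In a Lipschitz model, the following holds at almost every $\theta$. Let $\chi$ be differentiable at $\theta$, let $T_n:\mathbb R^{mn}\to\mathbb R$ be $C^1$, and put $e_{n,h}=\sqrt n\,(T_n-\chi(\theta+h/\sqrt n))$.*

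*(a) Suppose that, for some $K\ge0$ and every $R$,*
$$\sup_{|h|\le R}\mathbb E_{n,h}\big(\sqrt n\,|\nabla T_n|-K\big)_+^2\to0.\tag{9}$$
*Then, for every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R}\mathbb E_{n,h}\,\ell(|e_{n,h}|)\ge\mathbb E\,\ell\big(\sigma(K)|Z|\big).$$
*The right side means $\sup\ell$ if $\sigma(K)=\infty$, as happens for $K<K_0$.*

*(b) If instead $\sup_R\limsup_n\sup_{|h|\le R}P_{n,h}(|e_{n,h}|>t)\to0$ as $t\to\infty$, then*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R}n\,\mathrm{Var}^W_{n,h}[T_n]\ge K_0^2.$$

Condition (9) is stronger than a bound on $n\mathrm{Var}^W[T_n]$. It holds when $n|\nabla T_n|^2\to K^2$ in $L^1$, uniformly over local alternatives.

Part (a) is sharp. If $\sigma(K)<\infty$, take smooth influence pairs $(f_n,\nabla f_n)$ converging slowly enough to a minimizer. Then $T_n=\chi(\theta)+n^{-1}\sum_if_n(x_i)$ satisfies (9) and gives equality for bounded $\ell$. Theorem 13 removes the dependence on $\theta$.

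**Lemma 10 (Least favorable directions).** *If $z,r>0$ and $a<\kappa(z,r)$, there are $h\in\mathbb Q^d$ and $w\in\mathcal B$ with*
$$c\cdot h>a,\qquad\|\mathcal Dw\|<z,\qquad\|v_h-w\|<r.$$

*Proof.* If $c$ is not in the range of $G_W$, take $w=0$ and $h$ close to a suitable vector in its kernel.

Otherwise, $\kappa(z,r)$ is the value at $c$ of a quotient norm on that range. A supporting functional gives $h$ with $c\cdot h=\kappa(z,r)$ and
$$\langle u,v_h\rangle\le z\|\psi\|+r\|u\|\quad\text{on }\Gamma.$$
By the Hahn–Banach theorem, there are $q\in L_0^2$ and $e\in\mathcal T$ with $\|q\|\le z$, $\|e\|\le r$, and $\langle u,v_h\rangle=\langle\psi,q\rangle+\langle u,e\rangle$ on $\Gamma$. Thus $w=v_h-e$ satisfies $\mathcal Dw=q$. Multiply $(h,w)$ by a number slightly below one. Then approximate $h$ by a rational vector, and $w$ by Lemma 7. ∎

*Proof of Theorem 9.* Let $\mathcal I=\Phi'\circ\Phi^{-1}$, a continuous concave function on $[0,1]$.

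*Step 1: an inequality at most nearby parameters.* Fix $h\in\mathbb Q^d$, positive rationals $z,r,\varepsilon$, and an integer $N$. Let $A$ be the set of regular parameters $\vartheta$ such that, for all $n\ge N$ and $F\in C_c^1(\mathbb R^{mn};[0,1])$,
$$\mathbb E\big[\nabla F\cdot v_h^{(n)}\big]\le z\,\mathcal I(\mathbb EF)+r\,\mathbb E|\nabla F|+\varepsilon\big(1+(\mathbb E|\nabla F|^2)^{1/2}\big).\tag{10}$$
Here the expectation and the velocity are those at $\vartheta$. The left side equals $n^{-1/2}h\cdot\nabla_\vartheta\mathbb E_\vartheta F$, and countably many $F$ suffice, so $A$ is measurable. By cutting off, (10) extends to all $C^1$ functions with values in $[0,1]$ and square-integrable gradient.

There are countably many sets $A$. By Lebesgue's theorem, almost every $\theta$ is regular and is a density point of every such set that contains it. Fix such a $\theta$.

Suppose that, at $\theta$, some $w$ satisfies $\|\mathcal Dw\|<z$ and $\|v_h-w\|<r$. We claim that $\theta\in A$ for $N$ large. The definition of $\mathcal D$, applied in each variable, gives
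$$\mathbb E[\nabla F\cdot w^{(n)}]=\mathbb E[F\,\mathbb G_n\mathcal Dw].$$
By the central limit theorem, $\mathbb G_n\mathcal Dw$ can be coupled with $\|\mathcal Dw\|Z$ with vanishing $L^1$ error. The Neyman–Pearson lemma gives $\mathbb E[FZ]\le\mathcal I(\mathbb EF)$. For the remaining field $v_h-w$, use the Cauchy–Schwarz inequality and the fact that $(|(v_h-w)^{(n)}|-r)_+\to0$ in $L^2$. This proves (10) for large $n$.

*Step 2: averaging.* In case (b), let $K$ be any number whose square exceeds the left side of the claimed inequality. Put $S_n=\sqrt n(T_n-\chi(\theta))$. Let $\pi_R(y)=R^{-d}\pi(y/R)$, where $\pi$ is a smooth probability density supported in the unit ball. Let $\nu_{n,R}$ be the law of $S_n-c\cdot y$ when $y\sim\pi_R$ and the sample has law $P_{n,y}$. Note that $S_n-c\cdot y=e_{n,y}+o(1)$, uniformly for $|y|\le R$.

For each integer $R$, pass to a subsequence that realizes the lower limit in the statement and along which $\nu_{n,R}$ converges weakly on $[-\infty,\infty]$. Let $\nu$ be a limit point of these limits as $R\to\infty$. In both cases,
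$$\sup_{|y|\le R}\mathbb E_{n,y}|\nabla S_n|^2\le K^2+o(1)$$
along the subsequences.

Let $g:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $g'$ compactly supported. Put $F_y=g(S_n-c\cdot y)$. In the sense of distributions,
$$h\cdot\nabla_y\big(\mathbb E_{n,y}F_y\big)=\mathbb E_{n,y}\big[\nabla F_y\cdot v_h^{(n)}\big]-(c\cdot h)\,\mathbb E_{n,y}\,g'(S_n-c\cdot y),$$
with the velocity taken at $\theta+y/\sqrt n$. To justify this, first multiply $F_y$ by a smooth cutoff in $x$. The expectation is then Lipschitz in $y$, and (1) gives its derivative almost everywhere. The cutoff is removed by dominated convergence, since $\|v_h\|$ is locally bounded in the parameter.

Integrate against $\pi_R$. The left side is $O(1/R)$ by integration by parts. Inequality (10) applies outside a set of $y$ of vanishing measure, because $\theta$ is a density point of $A$. On that set the integrands are bounded. Using the concavity of $\mathcal I$, we obtain
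$$(c\cdot h)\int g'\,d\nu_{n,R}\le z\,\mathcal I\Big(\int g\,d\nu_{n,R}\Big)+r\,\overline{\mathbb E}\big[g'(S_n-c\cdot y)|\nabla S_n|\big]+O(\varepsilon+R^{-1})+o(1).\tag{11}$$
Here $\overline{\mathbb E}$ averages over both $y$ and the sample. The implied constant depends only on $g,h,\pi$ and $K$.

*Step 3: proof of (a).* By (9), the second term on the right of (11) is at most $rK\int g'\,d\nu_{n,R}+o(1)$. Take $z=1$, and let $n\to\infty$, $\varepsilon\to0$ and $R\to\infty$ in this order. This gives
$$(c\cdot h-rK)\int g'\,d\nu\le\mathcal I\Big(\int g\,d\nu\Big).$$
By Lemma 10 and (8), the factor $c\cdot h-rK$ may be replaced by any $s$ with $0<s<\sigma(K)$.

Apply this to the translates of $g$. The function $Q(t)=\int g(x-t)\,\nu(dx)$ satisfies $|Q'|\le\mathcal I(Q)/s$. So either $Q$ is constant, or $0<Q<1$ and $\Phi^{-1}\circ Q$ is $1/s$-Lipschitz. In both cases,
$$Q(-a)-Q(a)\le2\Phi(a/s)-1\qquad(a>0).$$
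Letting $g$ approach a step function gives $\nu([-a,a])\le\mathbb P(s|Z|\le a)$. Hence $\int\ell(|x|)\,d\nu\ge\mathbb E\ell(s|Z|)$. The local maximal risk dominates the average under $\pi_R$, so the portmanteau theorem and $s\uparrow\sigma(K)$ prove (a). The case $\sigma(K)=0$ is trivial.

*Step 4: proof of (b).* Now $\nu$ is carried by $\mathbb R$. Use (11) with $w=0$, and after taking the same limits let $z\downarrow0$ and $r\downarrow\|v_h\|$. We get
$$(c\cdot h)\int g'\,d\nu\le K\|v_h\|\,\|g'\|_\infty.$$
Choose $g'$ equal to its maximum on larger and larger intervals. Then $c\cdot h\le K\|v_h\|$ for all rational $h$, which means $K\ge K_0$. ∎

### 4.2. Estimation from perturbed data

We next allow arbitrary estimators $S$ of $c\cdot h$, possibly randomized. An adversary who sees the sample may move it by a vector $\eta\in\mathbb R^{mn}$ with $|\eta|<r$. This is a root-mean-square displacement below $r/\sqrt n$ per observation. Following [8], we consider the larger of the probabilities of overshooting and undershooting:
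$$\mathcal R_n(a,r,R)=\inf_S\sup_{|h|\le R}\max_\pm P_{n,h}\Big(\exists\,\eta,\ |\eta|<r:\ \pm\big(S(X+\eta)-c\cdot h\big)>a\Big).$$

**Theorem 11 (Optimal confidence limits).** *Let $\theta$ be regular, $r>0$, $0<\alpha<1/2$, and $z=\Phi^{-1}(1-\alpha)$.*

1. *If $a>\kappa(z,r)$, then $\limsup_n\mathcal R_n(a,r,R)<\alpha$ for every $R$.*
2. *If $a<\kappa(z,r)$, then $\liminf_n\mathcal R_n(a,r,R)>\alpha$ for all large $R$.*

The optimal half-length for estimating $\chi$ is therefore $\kappa(z,r)/\sqrt n$. It follows from the definitions that $\kappa(z,r)/r\to K_0$ as $r\to\infty$. So the WIM gives the exact asymptotic cost of a large perturbation, with no smoothness or bias condition on the estimator.

*Proof.* (1) Choose a smooth influence pair $(f,\nabla f)$ with $z\|f\|+r\|\nabla f\|<a$, and let $S=\mathbb G_nf$. Uniformly in $|h|\le R$, the error $S-c\cdot h$ converges in law to $\|f\|Z$. Taylor's formula gives
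$$\sup_{|\eta|<r}|S(X+\eta)-S(X)|\le r|\nabla S(X)|+O(n^{-1/2})=r\|\nabla f\|+o_P(1).$$
Each error probability thus has upper limit at most $\mathbb P(\|f\|Z\ge a-r\|\nabla f\|)<\alpha$.

(2) Take $h$ and $w$ from Lemma 10, let $R\ge|h|$, and put $q=\mathcal Dw$. Let $Q_n^\pm=((1\pm n^{-1/2}q)\mu)^{\otimes n}$, with densities $\Lambda_n^\pm$ relative to $\mu^{\otimes n}$. By (2) and Lemma 8, the laws $P_{n,\pm h}$ and $Q_n^\pm$ can be coupled at distance $\|v_h-w\|+o_P(1)$. This distance is below $r$ with probability tending to one.

Since $c\cdot h>a$, the undershoot probability at $h$ plus the overshoot probability at $-h$ is at least
$$Q_n^+(S\le0)+Q_n^-(S>0)-o(1)\ge\mathbb E\min(\Lambda_n^+,\Lambda_n^-)-o(1).$$
As in the proof of Theorem 6, the $\Lambda_n^\pm$ are bounded in $L^2$ and $\log\Lambda_n^\pm=\pm\mathbb G_nq-\|q\|^2/2+o_P(1)$. The right side therefore tends to $2\Phi(-\|q\|)>2\alpha$. ∎

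**Corollary 12 (Complete invariant).** *Take regular parameters in two Lipschitz models with the same parameter dimension. Then $\Delta_R(\mathcal E_n,\mathcal E_n')\to0$ for every $R$ if and only if $M=M'$.*

*Proof.* If $M=M'$, apply Theorem 6 and the triangle inequality.

Conversely, restrict both models to the line in a direction $h$, and estimate the coordinate on that line. By (4), Theorem 11 and the continuity of $\kappa$ in $r$, the two submodels have the same function $\kappa$. By (8), the integrals $\int(1+\lambda s)^{-1}h^{\mathsf T}M(ds)h$ agree with those of $M'$ for every $\lambda>0$. Uniqueness of the Stieltjes transform and polarization give $M=M'$. ∎

### 4.3. Efficient estimators

**Theorem 13 (Attainment).** *Consider a Lipschitz model in which $\theta\mapsto P_\theta$ is injective and $G_W$ is invertible almost everywhere. Let $\chi$ be locally Lipschitz. Let $K:\Theta\to[0,\infty)$ be measurable, and suppose that $\sigma_\theta$, the value of $\sigma(K(\theta))$ at $\theta$, is finite almost everywhere.*

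*Then there is one sequence of smooth estimators $T_n$ with the following properties at almost every $\theta$. For every $R$, uniformly under $P_{n,h}$ with $|h|\le R$,*
$$\mathrm{Law}(e_{n,h})\to\mathcal N(0,\sigma_\theta^2)\ \text{ in }W_2,\qquad\sup_{|\eta|\le R}\big(\sqrt n\,|\nabla T_n(X+\eta)|-K(\theta)\big)_+\to0\ \text{ in }L^2.$$

Each $T_n$ is a function of finitely many smooth sample moments. Appendix B gives the construction, a version of Le Cam's one-step correction.

**Corollary 14 (ReLU efficiency).** *For the generators of Proposition 4 and a locally Lipschitz $\chi$, at almost every $\theta$ with $K_0<\infty$,*
$$\sigma(K_0)\le LK_0,\qquad rK_0\le\kappa(z,r)\le(r+zL)K_0.$$
*If the model is also injective with $G_W$ invertible almost everywhere, one sequence of estimators satisfies, at almost every $\theta$ and uniformly over local alternatives,*
$$n\,\mathrm{Var}^W[T_n]\le c^{\mathsf T}G_W^{-1}c+o(1).$$
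*It is root-$n$ asymptotically normal, with variance at most $L^2c^{\mathsf T}G_W^{-1}c$.*

*Proof.* The shortest $u\in\mathcal T$ with $\langle u,v_i\rangle=c_i$ has norm $K_0$. By (3) and Proposition 4, $\|\psi_u\|\le LK_0$. This gives the inequalities. Now apply Theorem 13 with $K=K_0$. ∎

**Example (Moving line).** Let $X=(Z+\theta,\theta)$ and $\chi(\theta)=\theta$. One observation reveals $\theta$, so the classical problem is degenerate. Here $M=\delta_0+\delta_1$. The optimal fields are the constants $u=(t,1-t)$, with $\|\psi_u\|=|t|$. Hence
$$\sigma(K)=\tfrac12\big(1-\sqrt{2K^2-1}\big),\qquad\tfrac12\le K^2\le1.$$
Exact recovery needs $K^2\ge1$, twice the Wasserstein–Cramér–Rao bound. At the bound itself, the best asymptotic variance is $1/4$.

## 5. Discussions

At almost every parameter, a Lipschitz generative model has a Gaussian limit experiment, once experiments are compared through maps that respect the metric of the sample space. The WIM is the total signal in that experiment. It is the threshold for stable root-$n$ estimation, and it governs the cost of perturbing the data.

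Several questions remain open. Our results exclude a null set of parameters and give no convergence rates. Theorem 6 covers vector estimands, but our explicit risk formulas are scalar. Theorems 6, 9 and 11 apply to over-parametrized networks, whereas Theorem 13 applies only to identifiable subfamilies, and we make no claim about its computational cost. It would also be useful to know when the online Wasserstein natural gradient of [12] reaches these bounds in deep generators.

## Appendix A. Proofs in Section 2

Let $\phi_1,\phi_2,\dots$ enumerate a countable $\mathbb Q$-linear subspace of $C_c^\infty(\mathbb R^m)$ that is dense for the $C^1$ norm.

*Proof of Proposition 2.* Taylor's formula along an optimal coupling gives, for $\phi\in C_c^\infty$,
$$|\mathbb E_\nu\phi-\mathbb E_\mu\phi|\le\|\nabla\phi\|\,W_2(\mu,\nu)+O\big(W_2^2(\mu,\nu)\big).\tag{12}$$
By Rademacher's theorem, all the maps $\theta\mapsto\mathbb E_\theta\phi_j$ are differentiable at almost every $\theta$. At such a point, (12) and the Riesz theorem give unique $v_i\in\mathcal T$ with $\partial_{\theta_i}\mathbb E_\theta\phi_j=\langle v_i,\nabla\phi_j\rangle$ for all $j$.

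Each $v_i$ is the limit of its projections on $\mathrm{span}(\nabla\phi_1,\dots,\nabla\phi_N)$, whose coefficients can be chosen measurably in $\theta$. Hence
$$\Omega_t(\theta,h)=|t|^{-1}W_2\big(P_{\theta+th},(\mathrm{id}+tv_h)_\#P_\theta\big)$$
is measurable in $\theta$.

We use the following result [2, Proposition 8.4.6]. For a Lipschitz curve $\mu_s$ in Wasserstein space and almost every $s$, there is a field $v$ in the $L^2(\mu_s)$-closure of gradients such that $W_2(\mu_{s+t},(\mathrm{id}+tv)_\#\mu_s)=o(|t|)$.

Apply it to lines in a rational direction $h$. Testing against the $\phi_j$ identifies this field with $v_h$. By Fubini's theorem, at almost every $\theta$ we have $\Omega_t(\theta,h)\to0$ for all rational $h$. For small $t$, the functions $\Omega_t(\theta,\cdot)$ are uniformly Lipschitz on the unit ball. The convergence is therefore uniform there, which is (1).

At a regular point, (1) gives $W_2(P_{\theta+th},P_\theta)\le|t|\|v_h\|+o(|t|)$. The reverse inequality follows from (12), on letting $\nabla\phi$ approach $v_h$. Equicontinuity in $h$ again gives uniformity. ∎

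*Proof of Proposition 4.* Locally in the parameter,
$$|f_\theta(z)-f_{\theta'}(z)|=O\big((1+|z|)|\theta-\theta'|\big),$$
so the model is Lipschitz. By the theorems of Rademacher and Fubini, for almost every $\theta$ the parameter derivative exists for almost every $z$. Dominated convergence gives $\partial_{\theta_i}\mathbb E_\theta\phi=\langle\bar v_i,\nabla\phi\rangle$. This proves the first claim.

Let $\gamma=\mathcal N(0,I_k)$. For $(\psi,u)\in\Gamma$, approximation by smooth pairs shows that $\psi\circ f_\theta$ is a centered element of $H^1(\gamma)$, with gradient
$$(D_zf_\theta)^{\mathsf T}\,u\circ f_\theta.\tag{13}$$
The Gaussian Poincaré inequality gives $\|\psi\|\le L\|u\|$. So $\Gamma$ is the graph of a bounded operator $u\mapsto\psi_u$ defined on all of $\mathcal T$. This operator is compact, because $H^1(\gamma)$ embeds compactly in $L^2(\gamma)$. The second claim now follows from (3).

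The map $f_\theta$ is affine on each of finitely many full-dimensional polyhedra that cover $\mathbb R^k$. Let $\mathcal H$ be the family of affine hulls of their images. Given the polyhedron containing $Z$, the point $X$ has a density on the corresponding plane. Almost surely, that plane is therefore the smallest member of $\mathcal H$ containing $X$. Call it $H(X)$. In particular, $P^\perp(Z)$ is almost surely a function of $X$.

We claim that $\mathcal T_0$ consists of the square-integrable fields $u$ with $u(X)$ normal to $H(X)$ almost surely. If $(0,u)\in\Gamma$, then (13) vanishes, so $u$ is normal.

Conversely, take $H\in\mathcal H$, a point $x_0\in H$, a unit normal $e$ to $H$, and $g\in C_c^\infty$. Let $\zeta\in C_c^\infty(\mathbb R)$ satisfy $\zeta(0)=1$. As $\varepsilon\to0$, the functions
$$g(x)\ e\cdot(x-x_0)\ \zeta\big(\mathrm{dist}(x,H)^2/\varepsilon^2\big)$$
tend to zero uniformly. Their gradients are uniformly bounded and converge pointwise to $g\,\mathbf 1_H\,e$. So this field lies in $\mathcal T_0$. By density the same holds for every $g\in L^2(\mu)$, and every normal field is a finite sum of fields of this form.

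Hence $\Pi(\{0\})v_i$ is the pointwise normal projection of $\bar v_i$, which proves the third claim. ∎

## Appendix B. Proof of Theorem 13

*Step 1: choice of moments.* Exhaust $\Theta$ by increasing compact sets $\Theta_k$, and fix $k$. Put $\phi=(\phi_1,\dots,\phi_N)$ and $\mathbf m(\theta)=\mathbb E_\theta\phi$. For almost every $\theta\in\Theta_k$, the following hold for all large $N$.

(i) There is $\gamma_\theta>0$ such that $|\mathbf m(\theta')-\mathbf m(\theta)|\ge\gamma_\theta|\theta'-\theta|$ for all $\theta'\in\Theta_k$, and $D\mathbf m(\theta)$ is injective.

(ii) There is $\beta\in\mathbb R^N$ such that
$$D\mathbf m(\theta)^{\mathsf T}\beta=\nabla\chi(\theta),\qquad\big|\mathrm{Var}_\theta(\beta\cdot\phi)^{1/2}-\sigma_\theta\big|<1/k,\qquad\|\nabla(\beta\cdot\phi)\|<K(\theta)+1/k.$$

For (i), invertibility of $G_W$ makes $D\mathbf m(\theta)$ injective for large $N$, which gives the inequality near $\theta$. On the compact remainder of $\Theta_k$, finitely many $\phi_j$ separate every $P_{\theta'}$ from $P_\theta$, since the model is injective. For (ii), approximate a minimizing pair for $\sigma_\theta$, then correct the small error in the linear constraint using a fixed finite set of the $\phi_j$.

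By weak compactness,
$$\sigma_\theta=\lim_{\rho\downarrow0}\ \inf_j\big\{\mathrm{Var}_\theta(\phi_j)^{1/2}:\ |\nabla_\theta\mathbb E_\theta\phi_j-\nabla\chi(\theta)|<\rho,\ \|\nabla\phi_j\|<K(\theta)+\rho\big\},$$
so $\sigma_\theta$ is measurable. We can choose $\beta(\theta)$ measurably: project the rational vectors on the affine space defined by the linear constraint, and take the first one that satisfies (ii).

Take $N$ large and apply Lusin's theorem. We obtain a compact set $A_k\subset\Theta_k$, with $|\Theta_k\setminus A_k|<2^{-k}$, on which $\theta$ is regular, $\chi$ is differentiable, (i) and (ii) hold, and $\beta$ is continuous. The map $\mathbf m$ is injective on $A_k$. By Tietze's theorem, there is a bounded continuous $B:\mathbb R^N\to\mathbb R^N$ with $B(\mathbf m(\theta))=\beta(\theta)$ on $A_k$.

*Step 2: the estimator.* Let $\vartheta(y)$ be a Borel choice of minimizer of $|\mathbf m(\cdot)-y|$ over $\Theta_k$, and put
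$$H(y)=\chi(\vartheta(y))+B(y)\cdot\big(y-\mathbf m(\vartheta(y))\big).$$
Fix $\theta\in A_k$. By (i), $|\vartheta(y)-\theta|\le2|y-\mathbf m(\theta)|/\gamma_\theta$. Consider the remainder
$$\varrho(y)=H(y)-\chi(\theta)-\beta(\theta)\cdot(y-\mathbf m(\theta)).$$
It is $O(|y-\mathbf m(\theta)|)$ on all of $\mathbb R^N$. Expanding $\chi$ and $\mathbf m$ at $\theta$ and using the linear constraint in (ii), we see that it is $o(|y-\mathbf m(\theta)|)$ as $y\to\mathbf m(\theta)$.

Let $H_n$ be the convolution of $H$ with an even smooth mollifier of radius $n^{-1/2}$. Define
$$T_{n,k}(x)=H_n(\bar\phi(x)),\qquad\bar\phi(x)=\frac1n\sum_i\phi(x_i).$$
The mollifier preserves affine functions, so
$$\sqrt n\,\big|H_n(y)-\chi(\theta)-\beta\cdot(y-\mathbf m(\theta))\big|+|\nabla H_n(y)-\beta|=O\Big(\sqrt n\sup_{|y'-y|\le n^{-1/2}}|\varrho(y')|\Big).\tag{14}$$
Under $P_{n,h}$ with $|h|\le k$, the variables $\sup_{|\eta|\le k}\sqrt n\,|\bar\phi(X+\eta)-\mathbf m(\theta)|$ are uniformly bounded in $L^4$. At $y=\bar\phi(X+\eta)$, the supremum of (14) over $|\eta|\le k$ thus tends to zero in $L^2$.

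Using (ii) again, we conclude that, uniformly in $|h|\le k$,
$$\sqrt n\big(T_{n,k}-\chi(\theta+h/\sqrt n)\big)=\sqrt n\,\beta\cdot\big(\bar\phi-\mathbf m(\theta+h/\sqrt n)\big)+o_{L^2}(1),$$
$$\sup_{|\eta|\le k}\Big|\sqrt n\,|\nabla T_{n,k}(X+\eta)|-\|\nabla(\beta\cdot\phi)\|\Big|=o_{L^2}(1).$$
The summands in the first line are bounded. Its law therefore converges in $W_2$ to $\mathcal N(0,\mathrm{Var}_\theta(\beta\cdot\phi))$.

*Step 3: a diagonal sequence.* Let $d_{n,k}(\theta)$ be the sum of the $W_2$ distance and the $L^2$ norm in the theorem, computed for $T_{n,k}$ with $R=k$ and maximized over $|h|\le k$. It is measurable in $\theta$. We have shown that $\limsup_nd_{n,k}\le2/k$ on $A_k$.

Choose an increasing sequence $n_k$ such that $\sup_{n\ge n_k}d_{n,k}\le3/k$ outside a subset of $A_k$ of measure at most $2^{-k}$. Set $T_n=T_{n,k}$ for $n_k\le n<n_{k+1}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies this bound for all large $k$. This proves both convergences. ∎
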